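# Multi-Agent Submodular Coordination Requires Interaction: Tight Round Bounds under Unlimited Local Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent coordination with local feedback, each of $n$ agents selects one of $K$ actions and sees the team objective only through the marginal values of its own actions. We determine how many communication rounds such a team needs. For monotone submodular objectives of curvature $c$, the ratio $1-c$ needs no communication. We prove that every constant ratio strictly between $1-c$ and $1-c/e$ takes $\Theta(\log K/\log\log K)$ rounds. Our main contribution is the lower bound. It holds on the complete graph, for randomized agents with unlimited computation, unlimited oracle queries and messages of superpolynomial length. More generally, the best ratio for monotone submodular objectives in a fixed number $r\ge1$ of rounds is $K^{-\Theta(1/r)}$. The proof glues exponentially many submodular functions into one, and combines this construction with a round-elimination argument that tolerates overlapping inputs. As a consequence, we obtain the optimal approximate dynamic regret of online coordination with piecewise-constant objectives.

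## 1 Introduction

Teams of robots and sensors that track targets or monitor a region must often maximize a common submodular objective that no member can evaluate alone. A standard model gives each agent a *local marginal oracle*, which reports what the agent's own actions would add to any set of actions [1–4]. In this model, Zhang et al. [1] attained the ratio $1-c/e$ for submodular objectives of curvature $c$, and $1-e^{-\alpha}$ for $\alpha$-weakly DR-submodular objectives. Both ratios are optimal for polynomially many value queries [5, 6].

The cost in communication is much less understood. Sequential greedy [7] lets the agents speak one after another. Consensus methods exchange policies repeatedly, and their guarantees hide polynomial factors in the size of the team. Reducing communication is the future direction named in [1]. Since every round delays the team's reaction to a changing environment, we ask:

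> **Q1:** *How many rounds does near-optimal coordination take, and must this number grow with the team?*

It is not evident that more than one round is needed. An agent can evaluate its actions against every hypothetical behavior of the others, and it can send a long summary of the results. In fact, if the objective belongs to a known family of at most $2^B$ functions, one round of $B$-bit messages suffices to find the exact optimum. Each agent names a member of the family that is consistent with its oracle, after which everyone knows all marginals. The succinct instances behind parallel query lower bounds [8] are therefore easy in this model. This leads to a second question:

> **Q2:** *Can more computation, more queries or longer messages replace interaction?*

We answer Q1 up to a constant factor and Q2 in the negative. Our contributions are as follows.

- **A lower bound for all protocols.** With $r$ rounds, no protocol beats the ratio $21(r+1)K^{-1/(6r+9)}$ on monotone submodular objectives, even with messages of $2^{n^{1/(3r+3)}}$ bits (Theorem 4). We know of no earlier result that excludes a constant ratio in one round of polynomial-length messages in this model.
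- **Matching protocols.** The ratio $1-c/e-\varepsilon$ is attainable in $O_\varepsilon(\log K/\log\log K)$ rounds for teams of any size (Theorem 5). A second protocol approaches $1/(1+K^{1/(r+2)})$ for every $r\ge0$ and also handles weakly DR-submodular objectives (Theorem 6).
- **The cost of a change.** On networks of diameter $d$, each change of the objective costs $\Theta(d\log K/\log\log K)$ in worst-case approximate dynamic regret (Theorem 8).

**Related Work.** The closest lower bound is Assadi's for combinatorial auctions [9]. It uses XOS valuations, which need not be submodular, and inputs that are private to each player. Appendix A reviews the literature and credits the techniques we build on. Table 1 compares the results.

**Table 1.** Rounds on the complete graph for submodular objectives. Here $\kappa$ is the total number of actions.

| Method | Ratio | Rounds |
|---|---|---|
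| Sequential greedy [7] | $1/2$ | $n-1$ |
| MA-SPL on a fixed objective [1] | $1-c/e-\varepsilon$ | $\mathrm{poly}(\kappa)/\varepsilon^2$ |
| Parallel matroid algorithms [10–12] | $1-1/e-\varepsilon$ | $O_\varepsilon(\log^2\kappa)$ |
| Theorem 5 | $1-c/e-\varepsilon$ | $O_\varepsilon(\log K/\log\log K)$ |
| **Every protocol (Theorem 4)** | $1-c+\varepsilon$ | $\Omega_\varepsilon(\log K/\log\log K)$ |

## 2 Problem Setup

Agent $i\in[n]$ has a nonempty set $\mathcal V_i$ of at most $K$ actions. These sets are disjoint and publicly known, and $\mathcal V$ is their union. A set $S\subseteq\mathcal V$ is *feasible* if it contains at most one action of each agent. The objective $f:2^{\mathcal V}\to\mathbb R_+$ is monotone with $f(\emptyset)=0$, and $\mathrm{OPT}$ is its maximum over feasible sets. Write $f(a|S)=f(S\cup\{a\})-f(S)$. The input of agent $i$ is its entire local marginal oracle,
$$\big(f(a|S)\big)_{a\in\mathcal V_i,\ S\subseteq\mathcal V}.$$

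**Protocols.** In each round, all agents simultaneously broadcast $B$ bits each. A message may be any function of the sender's input, all earlier messages and shared random bits. After $r$ rounds, each agent selects an action using the same information. A protocol has *ratio* $\rho$ on a class of objectives if $\mathbb E f(S)\ge\rho\,\mathrm{OPT}$ for every objective in the class. Private messages and sparser graphs can be simulated by multiplying $B$ by $n$.

**Dynamic $\rho$-Regret.** In the online problem, the agents are the vertices of a connected graph. At step $t\in[T]$ they play a feasible set $S_t$, receive their oracles for $f_t$, and exchange one message with each neighbor. They get no other feedback. For a sequence of objectives fixed in advance, the dynamic $\rho$-regret is $\sum_t\big(\rho\,\mathrm{OPT}_t-\mathbb E f_t(S_t)\big)$.

## 3 Preliminaries

**Notations.** Logarithms are binary, and $\mathbb H$ is Shannon entropy. We fix an optimal joint action $O=\{o_1,\dots,o_n\}$ and write $O_{<i}=\{o_1,\dots,o_{i-1}\}$.

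**Submodularity and Curvature.** The function $f$ is *$\alpha$-weakly DR-submodular*, for $\alpha\in(0,1]$, if $f(a|S)\ge\alpha f(a|S')$ whenever $S\subseteq S'$. It is *submodular* if this holds with $\alpha=1$. A submodular $f$ has *curvature at most $c$* if $f(a|\mathcal V\setminus\{a\})\ge(1-c)f(\{a\})$ for all $a$. In that case, letting each agent take its best singleton gives ratio $1-c$ without communication.

**Capped Functions.** For a positive integer $k$, let $\mathcal F_k$ be the class of monotone submodular functions that vanish at $\emptyset$, have marginals at most $1$ and have values at most $k$.

**Policy-based Extension.** Suppose $x\ge0$ has mass at most $1$ on each $\mathcal V_i$. Let each agent independently choose $a\in\mathcal V_i$ with probability $x_a$, and nothing with the remaining probability. Following [1], put $F(x)=\mathbb E f(S)$ for the resulting set $S$. For $a\in\mathcal V_i$ we have $\partial_aF(x)=\mathbb E f(a|S\setminus\mathcal V_i)$.

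## 4 A Lower-Bound Framework for Local Feedback

We hide the optimal joint action at the end of a path in a very wide tree, so that each round reveals only one more edge. This requires one submodular function that contains a separate instance for every branch. It also requires a communication bound that survives the overlap between the agents' oracles.

### 4.1 Gluing Submodular Functions

Consider a ground set partitioned into *blocks* $E_b$, and write $S_b=S\cap E_b$. Each *key* $p$ in a finite set $\mathcal P$ selects a set $\mathcal T_p$ of $t$ blocks.

**Theorem 1** (Proof in Appendix B). *Let $1/\varepsilon\ge2$ be an integer, and suppose $|\mathcal T_p\cap\mathcal T_q|\le\varepsilon^3t/4$ for all $p\ne q$. For each key $p$ and each $b\in\mathcal T_p$, let $g_{p,b}\in\mathcal F_k$ be any function on $E_b$. There is a function $G\in\mathcal F_{tk}$ such that, for every key $p$ and every set $S$:*

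**1)** $\displaystyle G(S)\le\sum_{b\in\mathcal T_p}g_{p,b}(S_b)+\varepsilon tk+\varepsilon|S|+\sum_{b\notin\mathcal T_p}|S_b|$;

**2)** *if $g_{p,b}(S_b)=k$ for all $b\in\mathcal T_p$, then $G(S)=tk$.*

**Remark 1.** Overlap is counted in blocks, and blocks may be arbitrarily large. The theorem can therefore be applied recursively with the same $\varepsilon$ at every level.

### 4.2 Addressing Trees

An *addressing tree* has depth $R$, and the children of each internal node are indexed by $[N]^D$. Each internal node $v$ holds a pointer $x(v)\in[N]^D$, and each leaf holds a label in $[Q]$. The *answer* is the label reached by following the pointers from the root. For $\ell\in[R]$ and $\lambda\in[D]$, the *table* $X_{\ell,\lambda}$ lists coordinate $\lambda$ of all pointers at depth $\ell-1$.

A *tree protocol* has $R$ rounds. In round $\ell$, players $1,\dots,D$ simultaneously write $C\ge1$ bits each. Player $\lambda$ sees the earlier rounds and the whole input except $X_{\ell,\lambda}$. The output is a function of the transcript.

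**Theorem 2** (Proof in Appendix C). *Let $u\ge2$ be an integer and $N\ge u^{3(D+1)^{R-1}}$. On a uniformly random input, every tree protocol outputs the answer with probability at most $2/Q+8CD/u$.*

### 4.3 From Trees to Coordination

**Theorem 3** (Proof in Appendix D). *Let $1/\varepsilon\ge2$ be a power of two, let $Q=16/\varepsilon^3$, and let $R,s\ge1$ be integers. There is a team of $n=(3Q^6s)^R$ agents with $Q^{2R+1}$ actions each, every action carrying a label in $[Q]$, with the following property. Each addressing tree of depth $R$ with $D=Q^2$ and $N=Q^s$ determines a monotone submodular objective $f$ such that:*

**1)** *$\mathrm{OPT}=1$, and $f(\{a\})\le1/n$ for every action $a$;*

**2)** *for feasible $S$, the value $f(S)$ is at most $3\varepsilon R$ plus the fraction of agents whose action in $S$ is labeled with the answer;*

**3)** *for each agent $i$ and level $\ell$, there is a fixed coordinate $\lambda_\ell(i)$ such that the oracle of $i$ does not depend on $X_{\ell,\lambda_\ell(i)}$.*

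Theorems 2 and 3 give our main lower bound.

**Theorem 4** (Proof in Appendix E). *For all $r\ge0$ and $K\ge2$ there are infinitely many $n$, the least of them at most $K^{6r+6}$, for which the following holds. For every $c\in(0,1]$, each $r$-round protocol for $n$ agents with $K$ actions and $B\le2^{n^{1/(3r+3)}}$ has ratio at most*
$$1-c+21c\,(r+1)\,K^{-1/(6r+9)}$$
*on submodular objectives of curvature at most $c$. The bound holds on average over a fixed distribution of objectives with $\mathrm{OPT}=1$.*

**Remark 2.** The theorem uses no complexity assumption. It covers every surrogate function, step size and consensus rule, as well as methods that do not use gradients.

## 5 Multi-Agent Policy Learning in Few Rounds

### 5.1 Learning from Rankings

For submodular $f$, let $\varphi(a)=f(a|\mathcal V\setminus\{a\})$ and $\varphi(S)=\sum_{a\in S}\varphi(a)$. Then $h=f-\varphi$ is monotone and submodular. For $x\ge0$, let the random set $A_x$ contain each action $a$ independently with probability $1-e^{-x_a}$, and put $H(x)=\mathbb E h(A_x)$. The derivative $\partial_aH(x)=\mathbb E h(a|A_x)$ is nonnegative and nonincreasing in $x$. The owner of $a$ can compute it from its oracle.

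> **Algorithm 1: Ranked Policy Learning**
>
> **Input:** $\varepsilon\in(0,1/2)$ and an integer $r$ with $\varepsilon\log(\varepsilon^2r)\ge1+(\log K)/r$.
>
> Set $\beta=1/(\varepsilon^2r)$, $w_t=(1+1/r)^{t-r-1}$ and $z_0=0$. Let $\pi_1$ be uniform on each $\mathcal V_i$. For $t=1,\dots,r$:
>
> 1. Put $y_t=z_{t-1}+\varepsilon^2\pi_t$.
> 2. Each agent ranks its actions by the score $s_t(a)=w_t\,\partial_aH(y_t)+\varphi(a)$ and broadcasts the ranking.
> 3. On each $\mathcal V_i$, let $\mu_t\le\pi_t$ be the top-ranked part of $\pi_t$ of mass $\beta$, splitting one action if necessary.
> 4. Put $\pi_{t+1}=\pi_t/2+\mu_t/(2\beta)$.
> 5. Toss a fresh shared coin with heads probability $1/(\varepsilon r)$. Put $z_t=y_t$ on heads and $z_t=z_{t-1}+\varepsilon^2\mu_t$ on tails.
>
> **Output:** each agent samples an action with probability proportional to $z_r$.

**Theorem 5** (Proof in Appendix F.1). *Algorithm 1 has ratio at least $1-c/e-5\varepsilon$ on submodular objectives of curvature at most $c$. Its messages have $O(K\log K)$ bits, and one can take $r=O_\varepsilon(\log K/\log\log K)$.*

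### 5.2 Learning by Proportional Response

> **Algorithm 2: Proportional Policy Learning**
>
> **Input:** $\varepsilon\in(0,1/2)$ and integers $m\ge1$, $J\ge2$.
>
> Set $z=0$ and $\zeta_i=(\varepsilon/n)\max_{a\in\mathcal V_i}f(\{a\})$. In each of $m$ phases, reset $\pi$ to be uniform on each $\mathcal V_i$ and repeat $J$ times:
>
> 1. Put $z'=z+\pi/(mJ)$ and $g=\int_0^1\nabla F\big(z+\xi(z'-z)\big)\,d\xi$. Then set $z=z'$.
> 2. Agent $i$ broadcasts the integers $k_a=\lfloor g_a/\zeta_i\rfloor+1$ for $a\in\mathcal V_i$, taking $k_a=1$ if $\zeta_i=0$.
> 3. Multiply each $\pi_a$ by $k_a$ and renormalize on each $\mathcal V_i$.
>
> **Output:** each agent samples an action from $z$.

**Theorem 6** (Proof in Appendix F.2). *On $\alpha$-weakly DR-submodular objectives, Algorithm 2 can be run with $mJ-2$ rounds of $O(K\log\frac{n}{\alpha\varepsilon})$-bit messages. Its ratio is at least*
$$1-\big(1+\alpha K^{-1/J}/m\big)^{-m}-\varepsilon.$$

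**Remark 3.** For $\alpha=m=1$, the ratio is $1/(1+K^{1/(r+2)})-\varepsilon$ in $r$ rounds. Together with Theorem 4 at $c=1$, this shows that the optimal ratio is $K^{-\Theta(1/r)}$ for fixed $r\ge1$ and large $K$. Taking $m=\lceil1/\varepsilon\rceil$ and $J=\lceil(\log K)/\varepsilon\rceil$ gives $1-e^{-\alpha}-O(\varepsilon)$ in $O(\varepsilon^{-2}\log K)$ rounds, without knowledge of $\alpha$.

### 5.3 Round Complexity and Dynamic Regret

Fix $c\in(0,1]$ and $\rho\in(1-c,\,1-c/e)$. In the next two statements, objectives are submodular with curvature at most $c$, messages have polynomial length, and guarantees must hold for teams of every size. The number $K$ is sufficiently large, and the implicit constants depend only on $c$ and $\rho$.

**Theorem 7** (Proof in Appendix G). *The number of rounds necessary and sufficient for ratio $\rho$ is $\Theta(\log K/\log\log K)$.*

**Theorem 8** (Proof in Appendix G). *Consider graphs of diameter at most $d$, and sequences with $\mathrm{OPT}_t\le1$ in which the objective changes at most $P\ge1$ times, at unknown steps. The minimax dynamic $\rho$-regret is*
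$$\Theta\Big(\min\Big\{T,\ P\,d\,\frac{\log K}{\log\log K}\Big\}\Big).$$

## 6 Conclusion

The interaction needed for submodular coordination is governed by the number of actions per agent. With $o(\log K/\log\log K)$ rounds, a team cannot improve by any constant on the ratio it gets in silence, whatever its computing power. With $O(\log K/\log\log K)$ rounds, a team of any size can come within any fixed $\varepsilon$ of $1-c/e$.

---

# Appendices

## A Literature Review

**Multi-Agent Submodular Maximization.** Continuous methods for local marginal feedback appear in [1–4]. The limitations in [13] concern greedy decisions under a prescribed information graph. Recent work studies communication delays [14] and weakly submodular objectives over general matroids [15]. These works analyze particular algorithms and do not bound the rounds of arbitrary protocols.

**Parallel Queries.** Balkanski and Singer [8] proved that a constant ratio needs $\Omega(\log\kappa/\log\log\kappa)$ batches of polynomially many value queries. One broadcast round can answer such a batch, because each value is a sum of local marginals. This gives the third row of Table 1. The converse simulation fails, as Section 1 explains, so query lower bounds do not imply Theorem 4.

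**Communication and Interaction.** Dobzinski, Nisan and Oren [16] initiated the study of rounds in auctions. Assadi [9] proved a nearly logarithmic lower bound for XOS bidders with polynomial communication. The bounds for matching [17, 18] need sublinear messages. For graph problems in which both endpoints see each edge, Assadi, Kol and Zhang [19] proved $\Omega(\log\log n)$ rounds with polylogarithmic messages. The bounds of [20] allow long messages but rely on distance in the network. For submodular objectives, [21] and [22] give constant-factor barriers for total communication and for one-way communication.

**Sources of the Techniques.** Recursively hiding one relevant instance among many follows [9, 17]. Theorem 1 generalizes the truncation construction of Balcan and Harvey [23], with arbitrary submodular functions in place of low-rank sets. Addressing trees iterate the addressing problem of [24]. Our proof of Theorem 2 is inspired by Viola and Wigderson [25], who run one protocol on many related inputs. Because our pointers are split among simultaneous speakers, we generate these inputs by conditionally independent copying, as in [26], and track entropy. Theorem 3 uses the line–point encoding familiar from low-degree testing.

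Both algorithms are forms of continuous greedy [30]. The first uses Clarkson's reweighting [27] and the treatment of curvature in [5, 28]. The second uses proportional response [29] on the extension of [1].

## B Proof of Theorem 1

For a set of keys $I$ and a block $b$, let $I_b=\{p\in I:b\in\mathcal T_p\}$. For $A\subseteq E_b$, define
$$\psi_b(I,A)=\begin{cases}\min\{|A|,\ k/\varepsilon\}&\text{if }I_b=\emptyset,\\ \min\{k,\ (1-\varepsilon)g_{p,b}(A)+\varepsilon|A|\}&\text{if }I_b=\{p\},\\ 0&\text{if }|I_b|\ge2.\end{cases}$$
Let $w(j)=\varepsilon tkj-\frac{\varepsilon^2tk}{4}\binom j2$, and put
$$\Phi(I,S)=w(|I|)+\sum_b\psi_b(I,S_b),\qquad G(S)=\min\Big\{tk,\ \min_{|I|\le4/\varepsilon}\Phi(I,S)\Big\}.$$
For $0\le j\le4/\varepsilon$ we have
$$w(j)=\varepsilon tkj\big(1-\varepsilon(j-1)/8\big)\ge\varepsilon tkj/2.\tag{1}$$

**Step 1: $\Phi$ is submodular on the disjoint union of keys and elements.** We check that all second differences are nonpositive.

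- *Two elements.* Each $\psi_b(I,\cdot)$ is zero or a truncation of a monotone submodular function, and so is submodular.
- *An element and a key.* We need the marginals of $\psi_b(I,\cdot)$ not to increase as $I_b$ grows. They always lie in $[0,1]$, and they vanish when $|I_b|\ge2$. If $|A|<k/\varepsilon$, the marginals for $I_b=\emptyset$ equal $1$. If $|A|\ge k/\varepsilon$, the marginals vanish in all three cases.
- *Two keys $p,q\notin I$.* A block outside $\mathcal T_p\cap\mathcal T_q$ contributes zero. For a block in the intersection, $\psi_b(I\cup\{p,q\},\cdot)=0$, so its contribution is at most $\psi_b(I,S_b)\le k/\varepsilon$. The blocks contribute at most $\varepsilon^2tk/4$ in total, and $w$ contributes exactly $-\varepsilon^2tk/4$.

**Step 2: $G\in\mathcal F_{tk}$.** By (1) and the choice $I=\emptyset$, we have $G(\emptyset)=0$. A minimum of functions with marginals in $[0,1]$ also has marginals in $[0,1]$. It remains to prove
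$$G(S\cup S')+G(S\cap S')\le G(S)+G(S').$$
If $G(S)=tk$ or $G(S')=tk$, this follows from monotonicity and the cap. Otherwise, write $G(S)=\Phi(I,S)$ and $G(S')=\Phi(I',S')$. Both values are below $tk$, so (1) gives $|I|,|I'|<2/\varepsilon$. Hence $I\cup I'$ and $I\cap I'$ are admissible in the definition of $G$, and Step 1 gives the inequality.

**Step 3: the two bounds.** Taking $I=\{p\}$ proves part **1)**.

Under the hypothesis of part **2)**, we have $|S_b|\ge k$ for every $b\in\mathcal T_p$. Given an admissible $I$, each block of $\mathcal T_p$ that belongs to no other key of $I$ contributes at least $k$. Therefore
$$\Phi(I,S)\ge\frac{\varepsilon tk|I|}{2}+k\Big(t-\frac{\varepsilon^3t|I|}{4}\Big)\ge tk.\qquad\blacksquare$$

## C Proof of Theorem 2

We build many correlated runs of the protocol. They reach mostly distinct leaves, yet their transcripts together contain far fewer bits than there are runs.

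### C.1 Entropy Deficiency

For a random variable $Y$ on a finite set $\mathcal Y$ and another random variable $M$, define
$$\operatorname{def}(Y|M)=\log|\mathcal Y|-\mathbb H(Y|M)\ge0.$$
Adding $j$ bits to $M$ increases this quantity by at most $j$.

**Lemma 1.** *Let $Y=(Y',Y'')$ take values in a product set. Replace $Y''$ by $u$ independent samples from its conditional law given $(Y',M)$. The deficiency given $M$ grows by a factor of at most $u$. Keeping any one sample recovers the original law of $(Y,M)$.*

*Proof.* The old deficiency is $\operatorname{def}(Y'|M)+\operatorname{def}(Y''|Y',M)$. The new deficiency is $\operatorname{def}(Y'|M)+u\operatorname{def}(Y''|Y',M)$. Both terms are nonnegative. The last assertion holds by construction. ∎

**Lemma 2.** *Let $U$ be uniform on $\mathcal Y$. Suppose that for each fixed $m$, conditionally on some function of $U$, the variable $Z(U,m)$ is a sum of at most $w$ independent indicators, each of probability at most $q$. Then*
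$$\mathbb E Z(Y,M)\le\operatorname{def}(Y|M)+2qw.$$

*Proof.* For any law $\nu$ on $\mathcal Y$, Jensen's inequality gives
$$\mathbb E_{y\sim\nu}\log\frac{2^{Z(y,m)}}{|\mathcal Y|\,\nu(y)}\le\log\mathbb E\,2^{Z(U,m)}\le w\log(1+q)\le2qw.$$
Apply this to the law of $Y$ given $M=m$, and average over $m$. ∎

### C.2 Constructing the Runs

Fix the protocol's random bits. For $\ell\in[R]$, define
$$u_\ell=u^{(D+1)^{R-\ell}},\qquad\Omega_\ell=\prod_{j\le\ell}[u_j]^D,\qquad\eta_\ell=\sum_{j\le\ell}\frac{CD}{u_j}\le\frac{2CD}{u_\ell}.$$
Let $\Omega_0$ be a singleton and $\eta_0=0$. We have $N\ge u_\ell^3$. Since $u_{\ell-1}=u_\ell^{D+1}$ for $\ell\ge2$, every $\ell\in[R]$ satisfies
$$u_\ell^D\,\eta_{\ell-1}\le2CD/u_\ell.\tag{2}$$

We construct random objects $Y_0,\dots,Y_R$. The object $Y_\ell$ contains $u_j$ versions of every table $X_{j,\lambda}$ with $j\le\ell$. It contains one version of every deeper table and one version of the leaf labels.

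A *run* $\omega\in\Omega_\ell$ selects version $\omega_{j,\lambda}$ of $X_{j,\lambda}$ for each $j\le\ell$, and thus specifies an input. Let $M_\ell$ list the first $\ell$ rounds of the transcripts of all runs. Let $W_\ell$ be the set of depth-$\ell$ nodes reached by the runs. It depends only on the tables of levels at most $\ell$. We maintain three invariants:

**i)** the input of each individual run is uniform;

**ii)** $\operatorname{def}(Y_\ell|M_\ell)\le\eta_\ell|\Omega_\ell|$;

**iii)** $\mathbb E|W_\ell|\ge(1-3\eta_\ell)|\Omega_\ell|$.

They hold at $\ell=0$ when $Y_0$ is a uniform input.

To obtain $Y_\ell$ from $Y_{\ell-1}$, apply Lemma 1 successively to $X_{\ell,1},\dots,X_{\ell,D}$. Each application draws $u_\ell$ samples, conditionally on $M_{\ell-1}$ and on all other current variables. This gives
$$\operatorname{def}(Y_\ell|M_{\ell-1})\le u_\ell^D\,\eta_{\ell-1}|\Omega_{\ell-1}|=\eta_{\ell-1}|\Omega_\ell|.\tag{3}$$

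**Invariant i).** Keeping any one version of each newly copied table recovers the law of $(Y_{\ell-1},M_{\ell-1})$, which proves the invariant. It also shows that, almost surely, the first $\ell-1$ rounds of the run $(\omega,\omega_\ell)$ are those recorded for $\omega$ in $M_{\ell-1}$. In particular, they do not depend on $\omega_\ell$.

**Invariant ii).** In round $\ell$, player $\lambda$ sees those earlier rounds but not $X_{\ell,\lambda}$. Its message is therefore the same in runs that differ only in $\omega_{\ell,\lambda}$. So $M_\ell$ is equivalent to $M_{\ell-1}$ together with $CD|\Omega_\ell|/u_\ell$ further bits. The invariant follows from (3).

**Invariant iii).** Let $Z$ count the nodes of $W_{\ell-1}$ at which two versions of some table $X_{\ell,\lambda}$ have the same entry. Under the uniform law, and given the tables of earlier levels, these events are independent across nodes. Each has probability at most $D\binom{u_\ell}{2}/N\le D/(2u_\ell)$. By Lemma 2, (2) and (3),
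$$\mathbb E Z\le\Big(u_\ell^D\eta_{\ell-1}+\frac D{u_\ell}\Big)|\Omega_{\ell-1}|\le\frac{3CD}{u_\ell}|\Omega_{\ell-1}|.$$
Every other node of $W_{\ell-1}$ has $u_\ell^D$ distinct children in $W_\ell$. Hence $|W_\ell|\ge u_\ell^D(|W_{\ell-1}|-Z)$, which proves the invariant.

### C.3 Counting the Correct Runs

For each leaf in $W_R$, consider the lexicographically first run that reaches it. Let $Z'$ count the leaves whose label equals the output of that run.

A fixed value of $M_R$ fixes all outputs. Under the uniform law, the labels of distinct leaves are independent and uniform given the pointer tables. Lemma 2 and invariant **ii)** therefore give $\mathbb E Z'\le(\eta_R+2/Q)|\Omega_R|$.

The number of correct runs is at most $Z'+|\Omega_R|-|W_R|$. By invariants **i)** and **iii)**, the success probability is at most $2/Q+4\eta_R\le2/Q+8CD/u$. ∎

## D Proof of Theorem 3

### D.1 Encoding a Pointer on Lines

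Let $\mathbb F$ be the field with $Q$ elements. *Points* are the elements of $\mathbb F^2$, and *lines* are the $Q^2$ nonvertical lines. Each line has $Q$ points, and each point lies on $Q$ lines. For every line $\lambda$, fix an affine function $e_\lambda:\mathbb F^2\to\mathbb F$ that vanishes exactly on $\lambda$.

Index the pointer coordinates by lines, and identify $[N]$ with $\mathbb F^s$. A pointer is then a tuple $p=(p_\lambda)_\lambda$ with $p_\lambda\in\mathbb F^s$.

Let $L=3Q^4s$. Choose a linear map $\mathrm{Enc}:\mathbb F^{Q^2s}\to\mathbb F^L$ that sends every nonzero vector to a word with at most $2L/Q$ zeros. Such a map exists. By the Chernoff bound, a random linear map fails on a given nonzero vector with probability at most $e^{-L/(3Q)}=e^{-Q^3s}$, which is less than $Q^{-Q^2s}$.

Define the *share* of the pointer $p$ at the point $j$ by
$$\mathrm{sh}_p(j)=\mathrm{Enc}\big((e_\lambda(j)\,p_\lambda)_\lambda\big)\in\mathbb F^L.$$
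It is affine in $j$, and it does not depend on $p_\lambda$ when $j\in\lambda$.

A *site* is a pair $\sigma=(\lambda,\iota)$ of a line and an index $\iota\in[L]$. It *passes through* the points of $\lambda$. There are $Q^2L$ sites, and $t=QL$ of them pass through each point.

A *symbol* at $\sigma$ is one of the $Q^2$ affine functions $\lambda\to\mathbb F$. Two distinct symbols agree at no more than one point. The pointer $p$ assigns to $\sigma$ the symbol $z_p(\sigma)$ given by $j\mapsto\mathrm{sh}_p(j)_\iota$.

**Lemma 3.** *If $p\ne p'$, then $z_p(\sigma)=z_{p'}(\sigma)$ for at most $\varepsilon^3t/4$ of the sites through any given point.*

*Proof.* Choose $\lambda_0$ with $p_{\lambda_0}\ne p'_{\lambda_0}$. Every line $\lambda\ne\lambda_0$ contains a point outside $\lambda_0$. At that point the two shares encode distinct vectors, so the symbols agree on at most $2L/Q$ sites of $\lambda$. The total over the $Q$ lines through the given point is at most $L+2L=3t/Q\le\varepsilon^3t/4$. ∎

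### D.2 The Objective

At height $h$, an agent is a sequence $(\sigma_1,\dots,\sigma_h)$ of sites. Its actions are the tuples
$$(\sigma_1,z_1,\dots,\sigma_h,z_h,y),$$
where $z_\ell$ is a symbol at $\sigma_\ell$ and $y\in[Q]$ is the action's label. Height $R$ gives the team in the theorem.

For a sequence of points $\mathbf j=(j_1,\dots,j_h)$, call an agent *incident* to $\mathbf j$ if each $\sigma_\ell$ passes through $j_\ell$. There are $t^h$ such agents. Let $E(\mathbf j)$ be the set of their actions.

For every tree node $v$ of height $h$, we define a function $g_{v,\mathbf j}\in\mathcal F_{t^h}$ on $E(\mathbf j)$. It ignores all other actions. At a leaf, $g_v(S)$ is $1$ if $S$ contains the leaf's label and $0$ otherwise.

At an internal node, write $\mathbf j=(j_1,\mathbf j')$ and apply Theorem 1 with $k=t^{h-1}$ to the following data.

- The blocks are the pairs $(\sigma,z)$, where $\sigma$ passes through $j_1$ and $z$ is a symbol at $\sigma$. A block consists of the actions in $E(\mathbf j)$ that begin with $(\sigma,z)$, and is a copy of $E(\mathbf j')$.
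- The keys are all possible pointers $p$, with $\mathcal T_p=\{(\sigma,z_p(\sigma)):\sigma\text{ passes through }j_1\}$.
- On each of its blocks, the key $p$ uses the function $g_{vp,\mathbf j'}$ of the child $vp$.

Lemma 3 verifies the hypothesis. Let $G$ be the function constructed in Appendix B. It does not depend on the actual pointer $x(v)$.

Call the block $((\lambda,\iota),z)$ *open* if $z(j_1)=\mathrm{sh}_{x(v)}(j_1)_\iota$. Define $g_{v,\mathbf j}(S)$ as the value of $G$ on the part of $S$ in open blocks. This function belongs to $\mathcal F_{t^h}$. Finally, put
$$f_v(S)=t^{-h}\,\mathbb E_{\mathbf j}\,g_{v,\mathbf j}(S),$$
with $\mathbf j$ uniform, and let $f=f_{\rm root}$. This function is monotone and submodular, with values in $[0,1]$.

### D.3 Verification

**Part 1).** Let $p_1,\dots,p_h$ be the pointers on the path from $v$, and let $y_v$ be the label at its end. Let every agent choose the symbols $z_{p_\ell}(\sigma_\ell)$ and the label $y_v$. All blocks of $\mathcal T_{x(v)}$ are open. By induction and Theorem 1, part **2)**, this joint action gives $g_{v,\mathbf j}$ the value $t^h$ for every $\mathbf j$. Hence $\mathrm{OPT}=1$.

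A given agent is incident to a fraction $Q^{-R}$ of the point sequences. Therefore $f(\{a\})\le(Qt)^{-R}=1/n$.

**Part 2).** Let $\mathrm{hit}_v(S)$ be the fraction of height-$h$ agents whose action in $S$ has label $y_v$. We prove by induction that every feasible $S$ satisfies
$$f_v(S)\le3\varepsilon h+\mathrm{hit}_v(S).$$
Equality holds at a leaf.

At an internal node, let $p=x(v)$. Let $S_\sigma$ consist of the actions of $S$ that begin with $(\sigma,z_p(\sigma))$, with this prefix removed. It is feasible at height $h-1$. Call an action *false* if its first symbol is not the one assigned by $p$.

Apply Theorem 1, part **1)**, with the key $p$. Since $|S\cap E(\mathbf j)|\le t^h$, averaging over $\mathbf j$ gives
$$f_v(S)\le\mathbb E_\sigma f_{vp}(S_\sigma)+2\varepsilon+t^{-h}\,\mathbb E_{\mathbf j}\big|\{\text{false actions of }S\cap E(\mathbf j)\text{ in open blocks}\}\big|,$$
where $\sigma$ is a uniform site.

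To bound the last term, choose a uniform $\mathbf j$ and then a uniform incident agent. This has the same law as choosing a uniform agent and then a uniform point on each of its lines. A false symbol agrees with $z_p(\sigma)$ at no more than one of the $Q$ points of its line. The last term is thus at most $1/Q\le\varepsilon$. Since $\mathbb E_\sigma\mathrm{hit}_{vp}(S_\sigma)\le\mathrm{hit}_v(S)$, the induction is complete.

**Part 3).** Let $\lambda_\ell(i)$ be the line of the $\ell$-th site of agent $i$. The oracle of $i$ is determined by the functions $g_{{\rm root},\mathbf j}$ for the sequences $\mathbf j$ incident to $i$. By construction, such a function uses the pointers at depth $\ell-1$ only through their shares at $j_\ell$. Because $j_\ell\in\lambda_\ell(i)$, these shares do not depend on $X_{\ell,\lambda_\ell(i)}$. ∎

## E Proof of Theorem 4

If $K<128^{2r+3}$, the stated bound exceeds $1$ and there is nothing to prove.

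Otherwise, let $1/\varepsilon\ge2$ be the largest power of two for which $Q=16/\varepsilon^3$ satisfies $Q^{2r+3}\le K$. Then $8Q>K^{1/(2r+3)}$, so
$$\varepsilon<128^{1/3}K^{-1/(6r+9)}.\tag{4}$$

**Parameters.** For any integer $b\ge K^3$, take $R=r+1$, $u=2^b$ and $s=3b(Q^2+1)^r$. Then $N=Q^s$ satisfies the hypothesis of Theorem 2. Use the team of Theorem 3, padded to $K$ actions per agent with arbitrarily labeled actions that $f$ ignores.

Since $9Q^6(Q^2+1)^r\le Q^{3r+7}\le K^3\le b$, the size of the team is
$$n=\big(9Q^6(Q^2+1)^rb\big)^{r+1}\le b^{2r+2}.$$
The choice $b=K^3$ gives $n\le K^{6r+6}$.

We may assume $B\ge1$. The hypothesis on $B$ gives $B\le2^{b^{2/3}}\le2^{b/2}$. We also have $16Q^2/\varepsilon\le Q^3\le b$ and $2r+3\le(\log b)/21$. Hence
$$nB\cdot16Q^2/\varepsilon\le b^{2r+3}\,2^{b/2}\le2^b.\tag{5}$$

**Simulation.** Draw the addressing tree uniformly, and fix an agent $i_0$. We turn the coordination protocol into a tree protocol.

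- In round $\ell\le r$, player $\lambda$ writes the messages of all agents $i$ with $\lambda_\ell(i)=\lambda$.
- In round $r+1$, player $\lambda_{r+1}(i_0)$ writes the label of the action selected by $i_0$. This label is the output.

By Theorem 3, part **3)**, each player knows the full oracles of the agents it simulates. Messages of $C=nB$ bits suffice. By Theorem 2 and (5), the label chosen by $i_0$ is the answer with probability at most $2/Q+\varepsilon/2\le\varepsilon$.

This holds for every $i_0$. Theorem 3, part **2)**, and (4) now give
$$\mathbb E f(S)\le3\varepsilon R+\varepsilon\le4\varepsilon(r+1)\le21(r+1)K^{-1/(6r+9)}.$$

**Curvature.** Let $f^c(S)=cf(S)+(1-c)|S|/n$. Adding a new action increases $f^c$ by an amount between $(1-c)/n$ and $1/n$, so its curvature is at most $c$. Its optimum is $1$, and its local oracles are determined by those of $f$. A protocol for $f^c$ therefore obeys the preceding bound on $\mathbb E f(S)$, and $f^c(S)\le1-c+cf(S)$ for feasible $S$. ∎

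## F Analysis of the Algorithms

### F.1 Proof of Theorem 5

The rankings and the shared coins determine all iterates, so every agent can follow the algorithm. For fixed $\varepsilon$ and large $K$, the input condition holds with $r=\lceil4\log K/(\varepsilon\log\log K)\rceil$. The condition also implies $r>1/\varepsilon^2$.

**Rounding.** All agents have the same total mass $m$ in $z_r$. A step adds $1/r$ on tails and $\varepsilon^2\ge1/r$ on heads, so $m\ge1$ and $\mathbb E m\le1+\varepsilon$.

Put $x=z_r/m$. For any $S\subseteq\mathcal V\setminus\mathcal V_i$, submodularity gives
$$\mathbb E\,h\big(S\cup(A_x\cap\mathcal V_i)\big)\le h(S)+\sum_{a\in\mathcal V_i}x_a\,h(a|S).$$
Thus replacing $A_x\cap\mathcal V_i$ by one action drawn from $x$ cannot lower the expectation of $h$. We make this replacement agent by agent. Since $H$ is concave along nonnegative rays and $H(0)=0$, we obtain
$$m\,F(z_r/m)\ge H(z_r)+\langle\varphi,z_r\rangle.\tag{6}$$

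**Optimal actions rarely exceed the cutoff.** Let $\theta_{i,t}\ge0$ be the least score in the support of $\mu_t$ on $\mathcal V_i$. Let $N_i$ count the steps with $s_t(o_i)>\theta_{i,t}$.

In such a step, $\mu_t(o_i)=\pi_t(o_i)$, so the weight of $o_i$ is multiplied by at least $1/(2\beta)$. In any other step it is multiplied by at least $1/2$. Therefore $1\ge K^{-1}2^{-r}\beta^{-N_i}$, and the input condition gives $N_i\le\varepsilon r$.

Define
$$\gamma_{i,t}=w_t\,\mathbb E\,h(o_i|A_{y_t}\cup O_{<i})+\varphi(o_i).$$
By submodularity and $w_t\le1$, this is at most both $s_t(o_i)$ and $f(o_i|O_{<i})$. The latter quantities sum to $\mathrm{OPT}$ over $i$. Hence
$$\frac1r\sum_{t,i}\theta_{i,t}\ge\frac1r\sum_{t,i}\gamma_{i,t}-\varepsilon\,\mathrm{OPT}.\tag{7}$$

Let $\Gamma_t=H(y_t)-H(z_{t-1})\ge0$. Telescoping over the agents and using monotonicity gives
$$\sum_i\gamma_{i,t}\ge w_t\big(h(O)-H(z_t)\big)-\Gamma_t+\varphi(O).\tag{8}$$

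**Progress.** The point $z_{t-1}+\varepsilon^2\mu_t$ lies below both $y_t$ and $z_t$. Since $\nabla H$ is nonnegative and nonincreasing,
$$w_t\big(H(z_t)-H(z_{t-1})\big)+\langle\varphi,z_t-z_{t-1}\rangle\ge\varepsilon^2\langle s_t,\mu_t\rangle\ge\frac1r\sum_i\theta_{i,t}.$$
Sum this over $t$ and apply (7) and (8). Using $w_{t+1}=w_t(1+1/r)$ and $w_{r+1}=1$, we get
$$H(z_r)+\langle\varphi,z_r\rangle\ge(1-\varepsilon)\,\mathrm{OPT}-w_1h(O)-\frac1r\sum_t\Gamma_t.\tag{9}$$
Here $w_1\le(1+1/r)/e\le1/e+\varepsilon$. Curvature and subadditivity give $h(O)\le c\,\mathrm{OPT}$.

**The error terms.** On heads, $H$ increases by exactly $\Gamma_t$, and on tails it does not decrease. The coin of step $t$ is independent of $\Gamma_t$. By (6),
$$\frac1{\varepsilon r}\,\mathbb E\sum_t\Gamma_t\le\mathbb E H(z_r)\le(1+\varepsilon)\,\mathrm{OPT}.$$
So the last term of (9) costs at most $2\varepsilon\,\mathrm{OPT}$ in expectation.

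Finally, (6) and $F\le\mathrm{OPT}$ imply
$$F(z_r/m)\ge H(z_r)+\langle\varphi,z_r\rangle-(m-1)\,\mathrm{OPT}.$$
Taking expectations and applying (9) gives the ratio $1-c/e-5\varepsilon$. ∎

**Remark 4.** Polynomially many queries suffice. Each score is the mean of a random variable in $[0,\mathrm{OPT}]$. By Hoeffding's inequality, sampling estimates all scores within $\varepsilon\,\mathrm{OPT}/n$ with probability $1-\varepsilon$. Ranking by these estimates loses only a further $O(\varepsilon)\,\mathrm{OPT}$ in the proof.

### F.2 Proof of Theorem 6

Let $F_k$ be the value of $F(z)$ after phase $k$, and let $S$ be sampled from the policy at that time. Write $\pi^t$ and $g^t$ for the vectors in step $t$ of this phase.

Every point at which the phase evaluates $\nabla F$ lies below the final point of the phase. A sample from such a point can be coupled to be a subset of $S$. Weak DR-submodularity therefore gives
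$$g^t_{o_i}\ge\alpha v_i,\qquad\text{where }v_i=\mathbb E f(o_i|S\cup O_{<i}).$$
By telescoping and monotonicity, $\sum_iv_i\ge\mathrm{OPT}-F_k$.

An agent with $\zeta_i=0$ has only zero marginals and can be ignored. For any other agent, put $\hat g^t_a=\zeta_ik_a\in[g^t_a,\ g^t_a+\zeta_i]$. The normalizing constants telescope:
$$\prod_{t=1}^J\sum_{a\in\mathcal V_i}\pi^t_a\hat g^t_a=\frac1{|\mathcal V_i|}\sum_{a\in\mathcal V_i}\prod_{t=1}^J\hat g^t_a\ge\frac{(\alpha v_i)^J}{K}.$$
Apply the AM–GM inequality, sum over the agents, and use $\sum_i\zeta_i\le\varepsilon\,\mathrm{OPT}$. This gives
$$F_k-F_{k-1}=\frac1{mJ}\sum_t\langle\pi^t,g^t\rangle\ge\frac{\alpha K^{-1/J}}m(\mathrm{OPT}-F_k)-\frac\varepsilon m\mathrm{OPT}.$$
Iterating from $F_0=0$ proves the stated ratio.

An agent's output uses its own scores up to step $mJ-1$. These depend only on the broadcasts up to step $mJ-2$, so the last two broadcasts can be omitted. Each integer $k_a$ is at most $n/(\alpha\varepsilon)+1$. ∎

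## G Proofs of Theorems 7 and 8

**Theorem 7.** The upper bound is Theorem 5. For the lower bound, take $n$ large enough in Theorem 4 that the permitted message length exceeds the given polynomial. Ratio $\rho$ then requires
$$K^{1/(6r+9)}\le\frac{21c\,(r+1)}{\rho-1+c}.$$
This forces $r=\Omega(\log K/\log\log K)$. ∎

**Theorem 8, upper bound.** Choose the parameters of Algorithm 1 to obtain ratio $\rho$. Flooding simulates one broadcast round in $d$ steps. Divide time into windows of $rd$ steps. In each window, run the algorithm afresh on the current oracles, and play its output throughout the next window.

A step has nonpositive expected regret if the objective has been constant since the start of the previous window. At most $(2P+1)rd$ steps fail this condition, and every step contributes at most $1$.

**Theorem 8, lower bound.** Let $\eta=(\rho-1+c)/2$. Choose $r=\Omega(\log K/\log\log K)$ so that the bound of Theorem 4 is at most $\rho-\eta$, and take a sufficiently large team from that theorem. Call its members *active*.

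If $d=1$, use the complete graph. Otherwise, connect each active agent to a common hub by its own path of length $\lfloor d/2\rfloor$. Each added agent has a single action, which the objective ignores. In both cases the diameter is at most $d$, and any two active agents are at the same distance $\Delta\ge d/2$.

Consider a window of $\Delta$ exchanges. Nothing sent by one active agent in this window can affect what another active agent sends in the same window. The added agents have no private information. An active agent can therefore compute all its messages for the window from its own oracle, the random bits, and the messages that active agents sent before the window. It follows that $r$ broadcast rounds, with polynomially longer messages, simulate $r\Delta$ exchanges.

Present $P$ epochs of $r\Delta$ steps, stopping early if time $T$ is reached. In each epoch, use an independent objective from the distribution of Theorem 4. Use the zero objective afterward. The sequence has at most $P$ changes.

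Within an epoch, the history of earlier epochs can be treated as shared randomness. Each joint action in the epoch is thus the output of an $r$-round protocol, and its expected regret is at least $\eta$. The total expected regret is at least $\eta\min\{T,Pr\Delta\}$, and some fixed sequence attains this bound. ∎

## H Limitations

The round bound is tight in $K$, but the hard teams have $K^{O(r)}$ agents. In terms of the total number of actions $\kappa$, Theorem 4 gives only $\Omega(\sqrt{\log\kappa/\log\log\kappa})$ rounds. For fixed $r$, the exponent of $1/K$ lies between $1/(6r+9)$ and $1/(r+2)$, and its exact value remains open. For weakly DR-submodular objectives, our upper and lower bounds differ by a factor of $\log\log K$.

The hard objectives have very long descriptions, which is unavoidable by the observation in Section 1. Finally, Theorem 8 counts changes of the objective, whereas [1] counts changes of the maximizer. Its upper bound therefore does not replace the guarantee of [1] for objectives that vary at every step.
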